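# Exact Limits of Global Relative Error Performance in Formation Control with Bounded Sensing Errors on Rooted Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edge-based prescribed performance control aims to let the user bound each relative error regardless of the topology. We determine how far this is possible when relative positions are sensed with bounded, Lipschitz errors. The agents are scalar, of order $n\ge2$, with unknown nonlinear dynamics, unconstrained inputs and no absolute position measurements. The digraph need only contain a spanning tree, and the performance bounds are global, that is, they start at infinity. We prove three results.

1. One family of flow inequalities decides, up to its boundary case, which bounds can be enforced. Necessity holds for all deterministic controllers that use upstream information. Sufficiency uses knowledge of the graph and relayed measurements.
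2. For a common bound and sensing accuracy $\delta$, the threshold is $\tau\delta$ for a graph invariant $\tau$, which we bound from both sides by two distance ratios. On digraphs with a local diamond property and largest finite directed distance $D$, the worst case is $\tau=\log_2D+O(1)$.
3. On these digraphs, a memoryless law without communication, given only an upper bound on $D$, enforces a common bound of logarithmic order.

**Index Terms:** Directed graphs, formation control, fundamental limits, prescribed performance, sensing errors.

## I. INTRODUCTION

Formation control asks a team of agents to form a pattern from relative measurements. Collision avoidance and connectivity depend on the error of each neighboring pair, so it is natural to prescribe a performance bound on every edge.

Such bounds have been enforced on undirected graphs for double integrators [2], for nonlinear agents of relative degree one [3], and for higher-order distance-based formations [4]. Topological conditions for networks in which only the leaders know the bounds appear in [5]. Li, Zhao, Song and Xie [1] studied uncertain high-order agents on undirected graphs, directed trees and directed cycles. Their design allows global bounds, which remove all conditions on the initial state, and aims to decouple the choice of bounds from the topology.

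Two questions remain. The first is what happens on a general digraph. The second is whether the decoupling survives imperfect sensors. With exact measurements and a known graph, a sufficiently accurate tree controller meets any bounds. With imperfect measurements, errors accumulate along the tree, and an agent may sense two neighbors that cannot sense their own disagreement. Inconsistent measurements are known to distort formations [6], [7]. To our knowledge, the bounds that remain enforceable on a given digraph have not been determined.

The closest work is in clock synchronization. When all measurements can be pooled, linear programming gives the optimal precision [8], [9]. On undirected networks with constrained clock rates, the optimal skew between neighbors is logarithmic in the diameter [10], [11], and the logarithmic term scales with the variation of the errors [12]. A logarithmic upper bound is also known for digraphs made of layered copies of a base graph [13]. On a general digraph each agent has different information, and these results do not apply.

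Our contributions concern the model of Section II-B.

1. **Exact Threshold:** Theorem 1 characterizes the enforceable global bounds on every rooted digraph, up to the boundary case. The bounds may be asymmetric, and both bounds and sensor accuracies may differ between edges. The optimal controller uses the graph and relayed measurements.
2. **Geometric Description:** Theorem 2 shows that the threshold for a common bound is polylogarithmic exactly when two explicit distance ratios are. For the diamond class, which contains all graphs of [1], it gives the worst case up to an additive constant. The logarithm is forced even by constant biases, with unlimited input and unlimited downstream communication.
3. **Local Implementation:** Theorem 3 attains this worst-case order on the diamond class with one memoryless, model-free law. It needs no communication, only a common performance function and an upper bound on $D$. On the graphs of [1], any final width above $3\delta$ suffices. In contrast, the additive coupling of Proposition 1 needs a width linear in the number of agents on a path.

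*Notations:* $\mathbf 1_i$ is the $i$th unit vector, and $(a)_+=\max\{a,0\}$.

## II. PRELIMINARIES

### A. Graph & Tethers

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a digraph with $N\ge2$ nodes and $m$ edges. An edge $k=(j,i)$, with tail $j$ and head $i$, means that $i$ senses $j$ and can receive data from $j$. An undirected link is a pair of opposite edges. The $k$th column of the incidence matrix $E$ is $\mathbf 1_i-\mathbf 1_j$. Let $\mathcal N_i$ be the set of agents sensed by $i$, and let $\bar{\mathcal N}_i=\mathcal N_i\cup\{i\}$.

**Assumption 1.** $\mathcal G$ contains a directed spanning tree. We fix a root $r$ of such a tree.

The *ancestors* $\mathcal A_i$ are the nodes with a directed path to $i$, including $i$ itself. Let $\mathcal E_i$ be the set of edges whose head, and hence also whose tail, lies in $\mathcal A_i$. Let $D$ be the largest finite directed distance between two nodes. We write $d_S$ for the distance in the subgraph induced by $S$ with directions ignored, and $d=d_{\mathcal V}$.

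A *walk* $\omega=(v_0,\dots,v_L)$ consists of $L=|\omega|$ steps. Step $l$ leads from $v_{l-1}$ to $v_l$ along a specified edge, either *forward* (tail to head) or *backward*. A *tour* is a walk with $v_0=v_L=r$ and $L\ge1$.

**Definition 1.** A *tether* of $v$ is a signed unit flow from $r$ to $v$ on the edges upstream of $v$, that is, an element of

$$\mathcal F_v=\{f\in\mathbb R^m:\ Ef=\mathbf 1_v-\mathbf 1_r,\ \ f_k=0\text{ for }k\notin\mathcal E_v\}.\tag{1}$$

Given weights $\delta_k>0$, let $\|f\|_\delta=\sum_k\delta_k|f_k|$. The *cost* of a tour is

$$c(\omega)=\min\Big\{\sum_{l=1}^L\|f^l-f^{l-1}\|_\delta:\ f^l\in\mathcal F_{v_l},\ f^0=f^L=0\Big\}.\tag{2}$$

With all weights equal to one, the *tether number* is

$$\tau(\mathcal G)=\sup_\omega c(\omega)/|\omega|.\tag{3}$$

Thus $c(\omega)$ is the least rerouting that keeps a walker attached to the root through its current ancestors.

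**Lemma 1.** If $\omega^\nu$ is the $\nu$-fold repetition of a tour $\omega$, then $c(\omega^\nu)\ge\nu c(\omega)$.

***Proof.*** Average an optimal sequence for $\omega^\nu$ over the repetitions, setting $\bar f^l=\nu^{-1}\sum_{a=0}^{\nu-1}f^{aL+l}$. Then $\bar f^0=\bar f^L\in\mathcal F_r$. Since $\mathcal E_r\subseteq\mathcal E_v$ for all $v$, the sequence $\bar f^l-\bar f^0$ is feasible for $\omega$. By convexity it costs at most $c(\omega^\nu)/\nu$. ∎

**Definition 2.** $\mathcal G$ has the *diamond property* if $\bar{\mathcal N}_j\cap\bar{\mathcal N}_{j'}\ne\emptyset$ for every $i$ and all $j,j'\in\bar{\mathcal N}_i$.

In words, whenever an agent senses two others, one of them senses the other or both sense a common agent. Examples are undirected graphs, directed trees and cycles, directed grids and tori, and platoons in which each vehicle senses a fixed number of nearest predecessors. The name, and the technique of tiling with diamonds, come from rewriting theory [14].

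### B. Problem Statement

The agents have order $n\ge2$ and obey

$$\dot x_{i,q}=x_{i,q+1}\quad(q<n),\qquad \dot x_{i,n}=u_i+\phi_i(t,\bar x_i).\tag{4}$$

Here $\bar x_i=(x_{i,1},\dots,x_{i,n})\in\mathbb R^n$, and the unknown function $\phi_i$ is continuous and locally Lipschitz in $\bar x_i$. This includes the model of [1].

Let $x_i^d$ be the place of agent $i$ in the desired pattern, and let $p_i=x_{i,1}-x_i^d$. The formation errors are $\tilde e=E^\top p$. Each agent measures its own $x_{i,2},\dots,x_{i,n}$, and the head of edge $k$ measures

$$y_k=\tilde e_k+w_k(t),\qquad |w_k(t)|\le\delta_k.\tag{5}$$

The error $w$ is globally Lipschitz with an unknown constant. Constant $w$ models sensor biases, as well as desired offsets that fail to add up around cycles.

A *performance function* is a nonincreasing function $\rho:(0,\infty)\to(0,\infty)$ that is Lipschitz on $[t_1,\infty)$ for each $t_1>0$, with $\rho(0^+)=\infty$ and $\rho(\infty)>0$. The global bounds of [1] are examples. Each edge is assigned two such functions, $\underline\rho_k$ and $\overline\rho_k$.

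***Control Objective:***

- $\mathcal O_1$: The solution exists for all $t\ge0$, the states $x_{i,2},\dots,x_{i,n}$ are bounded, and $u_i$ is bounded whenever $\phi_i$ is bounded along the solution.
- $\mathcal O_2$: For all $k$ and all $t>0$,
$$-\underline\rho_k(t)<\tilde e_k(t)<\overline\rho_k(t).\tag{6}$$

A controller is *admissible* if each $u_i$ is a deterministic function of time and of the histories of $y_k$ $(k\in\mathcal E_i)$ and $x_{j,q}$ $(j\in\mathcal A_i,\ q\ge2)$, and the closed loop of each group $\mathcal A_i$ has unique solutions. This permits arbitrary memory, arbitrary communication along the edges, and full knowledge of the graph and the specifications. The bounds are *enforceable* if one admissible controller achieves $\mathcal O_1$ and $\mathcal O_2$ for all $\phi_i$, all $w$ and all initial states.

The *budget* of a step along edge $k$ is $\overline\rho_k(\infty)$ if the step is forward and $\underline\rho_k(\infty)$ if it is backward. Let $b(\omega)$ be the total budget of a walk $\omega$.

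## III. SYSTEM AND PERFORMANCE TRANSFORMATION

Our two controllers differ only in a first error variable $s_{i,1}$. Let $\gamma=\kappa/\rho$ for a constant $\kappa>0$ and a performance function $\rho$, with $\gamma(0)=0$. With $\mu(s)=s/(1-s^2)$, set

$$\alpha_{i,q}=-\mu(s_{i,q}),\qquad s_{i,q+1}=\gamma(t)(x_{i,q+1}-\alpha_{i,q})\quad(q<n),\qquad u_i=\alpha_{i,n}.\tag{7}$$

This is the approximation-free recursion of [15], with the initially vanishing gain of [16].

In both designs, for given $w$, the variable $s_{i,1}$ is continuous in $(t,p)$, locally Lipschitz in $p$, and zero at $t=0$. Hence all $s_{i,q}$ vanish at $t=0$. Every initial state therefore has a unique maximal solution on some $[0,t_{\max})$ within the region where all $|s_{i,q}|<1$.

Fix $t_1\in(0,t_{\max})$ and write $s_i=s_{i,1}$. On $[t_1,\infty)$, the functions $\gamma$, $1/\gamma$ and $\dot\gamma$ are bounded.

**Lemma 2.** Suppose the $s_i$ are locally Lipschitz on $[t_1,t_{\max})$. Suppose there are constants $C_0$, $0<\underline a\le\bar a$ and $s_*\in[0,1)$ such that, at almost every time in this interval, some numbers $a_{ij}\ge0$ satisfy:

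- (C1) $\sum_ja_{ij}\le\bar a$ and $\big|\dot s_i-\sum_ja_{ij}(x_{i,2}-x_{j,2})\big|\le C_0$ for all $i$.
- (C2) If $U$ is a nonempty subset of $\{i:s_i>s_*\}$ or of $\{i:s_i<-s_*\}$, then $a_{ij}\ge\underline a$ for some $i\in U$ and $j\notin U$.

Then $\mathcal O_1$ holds, and $|s_i(t)|<1$ for all $t\ge0$.

***Proof.*** Since $x_{i,2}=-\mu(s_i)+s_{i,2}/\gamma$, there is $C\ge1$ with

$$\Big|\dot s_i-\sum_ja_{ij}\big(\mu(s_j)-\mu(s_i)\big)\Big|\le C.\tag{8}$$

We use the fact that two locally Lipschitz functions have equal derivatives at almost every time at which they agree.

***Phase I (an integral bound).*** Sort the values as $s_{(1)}\ge\dots\ge s_{(N)}$, and index $a_{ij}$ in the same order. Following the sorted-sum device of [17], put

$$\theta=\frac{\underline a}{4\bar a},\qquad V=\sum_i\theta^i(s_{(i)}-s_*)_+\in[0,1],\qquad \nu_i=\mu(\max\{s_{(i)},s_*\}).$$

Let $N'$ be the number of values above $s_*$. By (8),

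$$\dot V\le C+\sum_{i\le N'}\theta^i\sum_ja_{ij}(\nu_j-\nu_i).$$

Expand each difference into the gaps $\nu_l-\nu_{l+1}\ge0$, which vanish for $l>N'$. For $l\le N'$, apply (C2) to the first $l$ agents. The coefficient of gap $l$ is at most

$$-\theta^l\underline a+\bar a\sum_{i>l}\theta^i\le-\theta^N\underline a/2.$$

Thus $\dot V\le C-\frac12\theta^N\underline a\,(\nu_1-\mu(s_*))$. Since $V$ is bounded, the integral of $\nu_1$ over any subinterval of $[t_1,t_{\max})$ of length at most one is bounded by a constant $C'$.

***Phase II (a pointwise bound).*** Let $\bar s=\max\{s_{(1)},s_*\}$. By (8), $\dot{\bar s}\le C$. Suppose $\bar s(t)>\bar s(t_1)$, and let $\eta=(\bar s(t)-\bar s(t_1))/C\le\min\{1,t-t_1\}$. Then

$$C'\ge\int_0^\eta\mu(\bar s(t)-C\xi)\,d\xi=\frac1C\int_{\bar s(t_1)}^{\bar s(t)}\mu(s)\,ds.$$

Since $\mu$ is not integrable at $1$, we get $\sup\bar s<1$. The same argument applies to the $-s_i$. Hence $\alpha_{i,1}$ is bounded, and by (8) so is $\dot\alpha_{i,1}$.

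***Phase III (the higher states).*** Suppose $\alpha_{i,q-1}$ and its derivative are bounded. Then $x_{i,q}=\alpha_{i,q-1}+s_{i,q}/\gamma$ is bounded. With $s_{i,n+1}:=\gamma\phi_i$,

$$\dot s_{i,q}=-\gamma\mu(s_{i,q})+\big[s_{i,q+1}+\dot\gamma s_{i,q}/\gamma-\gamma\dot\alpha_{i,q-1}\big].$$

When the bracket is bounded, $|s_{i,q}|$ decreases near $1$. It then stays away from $1$, so $\alpha_{i,q}$ and $\dot\alpha_{i,q}$ are bounded. By induction this holds for all $q<n$, and $x_{i,2},\dots,x_{i,n}$ are bounded. It also holds for $q=n$ if $\phi_i$ is bounded.

If $t_{\max}<\infty$, then $x_{i,1}$ and hence $\phi_i$ are bounded. The solution then stays in a compact subset of its domain, contradicting maximality. ∎

## IV. CONTROLLER DESIGN AND STABILITY ANALYSIS

### A. Optimal Design on an Arbitrary Digraph

Suppose that, for some $\vartheta\in(0,1)$,

$$c(\omega)\le\vartheta^2b(\omega)\quad\text{for every tour }\omega.\tag{9}$$

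We construct position estimates whose errors nearly agree across every edge.

**Step 1:** For $v\in\mathcal V$ and $y\in\mathbb R^m$, define the extended real number

$$H_v(y)=\sup_\omega\ \inf_{f}\Big\{y^\top f^L+\frac1\vartheta\sum_{l=1}^L\|f^l-f^{l-1}\|_\delta-\vartheta\,b(\omega)\Big\}.\tag{10}$$

Here $\omega$ ranges over the walks from $r$ to $v$, including the empty walk if $v=r$. The infimum is over $f^l\in\mathcal F_{v_l}$ with $f^0=0$.

The function $H_v$ depends only on the coordinates in $\mathcal E_v$. It is Borel, being a countable supremum of upper semicontinuous functions. By (1), $H_v(y+E^\top p)=H_v(y)+p_v-p_r$. Moreover $H_r=0$: the empty walk contributes $0$, and every tour contributes at most $0$ by (9), on taking $f^L=0$.

Now let $|w_k|\le\delta_k/\vartheta$ for all $k$, and consider a step from $v$ to $v'$ with budget $b_0$. Append this step to any walk that ends at $v$. Since

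$$w^\top f^{L+1}+\vartheta^{-1}\|f^{L+1}-f^L\|_\delta\ge w^\top f^L,$$

we obtain $H_{v'}(w)\ge H_v(w)-\vartheta b_0$. Steps can be taken in both directions and $H_r=0$, so every $H_v$ is bounded on this box.

**Step 2:** Let $h_v(y)$ be the average of $H_v(y+\xi)$ over the box $|\xi_k|\le(\vartheta^{-1}-1)\delta_k$. As a moving average of a bounded function, $h_v$ is Lipschitz on the box $|w_k|\le\delta_k$. For such $w$, every $p$, and every step as above, we have $h_r=0$ and

$$h_v(E^\top p+w)=p_v-p_r+h_v(w),\qquad h_v(w)-h_{v'}(w)\le\vartheta b_0.\tag{11}$$

**Step 3:** Let $\pi(i)$ be the parent of $i$ in a shortest-path directed spanning tree rooted at $r$. Let $\rho_{\min}$ be the pointwise minimum of all the performance functions. Use (7) with

$$\gamma=\frac{2D}{(1-\vartheta)\rho_{\min}},\qquad s_{r,1}=0,\qquad s_{i,1}=\gamma\big(h_i(y)-h_{\pi(i)}(y)\big)\quad(i\ne r).\tag{12}$$

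This controller is admissible because $\mathcal E_{\pi(i)}\subseteq\mathcal E_i$.

**Theorem 1.** Consider (4) and (5) under Assumption 1.

1. If $c(\omega)>b(\omega)$ for some tour, the bounds (6) are not enforceable. Every admissible controller already fails with $\phi_i=0$, constant $w$, and agents initially at rest.
2. If $\sup_\omega c(\omega)/b(\omega)<1$, the bounds are enforced by the memoryless controller (7), (12).

In particular, suppose all $\delta_k$ equal $\delta$ and all performance functions equal $\rho$. Then the bounds are enforceable if $\rho(\infty)>\tau(\mathcal G)\delta$, and they are not enforceable if $\rho(\infty)<\tau(\mathcal G)\delta$.

***Proof. Phase I (sufficiency).*** Choose $\vartheta$ satisfying (9). By (11),

$$s_i=\gamma\big(p_i-p_{\pi(i)}+h_i(w)-h_{\pi(i)}(w)\big).$$

The last two terms are globally Lipschitz in time, and $|s_i|<1$. Hence (C1) holds with $a_{i\pi(i)}=\gamma$ and all other coefficients zero. Condition (C2) holds with $s_*=0$: the set $U$ omits $r$, so a member of least depth has its parent outside $U$. Lemma 2 gives $\mathcal O_1$.

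Summing $|s_i|<1$ along tree paths gives $|h_v(y)|<D/\gamma$. For a step from $v$ to $v'$, (11) then yields

$$p_{v'}-p_v=h_{v'}(y)-h_v(y)+h_v(w)-h_{v'}(w)<(1-\vartheta)\rho_{\min}(t)+\vartheta b_0.$$

Forward steps give the upper bounds in (6), and backward steps give the lower bounds.

***Phase II (worst-case biases).*** Fix a tour and a minimizer $(f^l)$ of the linear program (2). The optimality conditions provide subgradients $w^1,\dots,w^L$ with

$$|w_k^l|\le\delta_k,\qquad (w^l)^\top(f^l-f^{l-1})=\|f^l-f^{l-1}\|_\delta.$$

They also ensure that, for $1\le l<L$, the vector $w^l-w^{l+1}$ is orthogonal to every $f$ supported on $\mathcal E_{v_l}$ with $Ef=0$. Hence there is $\xi^l\in\mathbb R^N$ with $w^l-w^{l+1}=E^\top\xi^l$ on $\mathcal E_{v_l}$. Summation by parts gives

$$c(\omega)=\sum_{l=1}^{L-1}(w^l-w^{l+1})^\top f^l=\sum_{l=1}^{L-1}(\xi^l_{v_l}-\xi^l_r).\tag{13}$$

***Phase III (necessity).*** Consider $L$ scenarios in which $\phi_i=0$ and all $x_{i,q}(0)$ with $q\ge2$ vanish. Scenario $l$ has constant error $-w^l$ and initial value $p^l(0)=-\sum_{a<l}\xi^a$. Suppose one admissible controller succeeds in all of them.

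Scenarios $l$ and $l+1$ have the same initial measurements on $\mathcal E_{v_l}$. Shifting each $i\in\mathcal A_{v_l}$ by $-\xi_i^l$ therefore turns the solution of this group in scenario $l$ into a solution in scenario $l+1$, with identical measurement histories. By uniqueness, $p_i^l(t)-p_i^{l+1}(t)=\xi_i^l$ for all $t$ and all $i\in\mathcal A_{v_l}$. This group contains $v_l$ and $r$. Using $v_0=v_L=r$ and (13),

$$\sum_{l=1}^L\big(p^l_{v_l}-p^l_{v_{l-1}}\big)=\sum_{l=1}^{L-1}\big[(p^l_{v_l}-p^l_r)-(p^{l+1}_{v_l}-p^{l+1}_r)\big]=c(\omega)$$

at every time. Bound the $l$th term on the left by (6) in scenario $l$, and let $t\to\infty$. This gives $c(\omega)\le b(\omega)$. ∎

**Remark 1.** The shifting argument and the use of duality follow [8], [9]. The difference is that the information available changes along the tour, which leads to the moving supports in (2).

**Remark 2.** By (11), the quantity $h_i(y)-h_{\pi(i)}(y)-y_{(\pi(i),i)}$ depends only on $w$. For constant biases it can be computed once, from $y(0)$. After that, each agent senses only its tree parent and applies a corrected offset. We do not claim that (3) or (10) can be evaluated efficiently.

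### B. Size of the Threshold

For $T\subseteq\mathcal V$, let $\mathcal A_T=\bigcap_{i\in T}\mathcal A_i$, which contains $r$. Define

$$\Delta=\max_{i\ne j}\frac{d_{\mathcal A_i\cup\mathcal A_j}(i,j)}{d(i,j)},\qquad \Lambda=\max_{T}\frac{d(T,\mathcal A_T)}{|T|},$$

where $T$ ranges over the nonempty sets that are connected when directions are ignored. The ratio $\Delta$ is large when two nearby agents are linked upstream only by a long detour. The ratio $\Lambda$ is large when a small group has no nearby common ancestor.

The *triangular grid* $\mathcal T_D$ has as nodes the pairs $(a,b)$ of nonnegative integers with $a+b\le D$. Node $(a,b)$ senses $(a-1,b)$ and $(a,b-1)$ when they exist. This graph has the diamond property, and its largest directed distance is $D$.

**Theorem 2.** Under Assumption 1, the following hold.

1. $\max\{\Delta,\Lambda\}\le\tau(\mathcal G)\le2\Delta(3\Lambda+2)\lceil\log_2D\rceil+2$.
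2. If $\mathcal G$ has the diamond property, then $\tau(\mathcal G)\le\log_2D+2$.
3. $\tau(\mathcal T_D)\ge\lfloor\log_2D\rfloor-1$.

***Proof.*** All weights equal one. For the lower bounds we repeat a closed walk many times, so the steps that connect it to $r$ are negligible.

***Phase I (general lower bounds).*** Walk back and forth along a shortest path between $i$ and $j$. The difference of the tethers at the two ends is a unit flow between $i$ and $j$ inside $\mathcal A_i\cup\mathcal A_j$. Its norm is at least $d_{\mathcal A_i\cup\mathcal A_j}(i,j)$, so $\tau\ge\Delta$.

Next, repeat a round of at most $2|T|$ steps that stays in $T$ and visits all of $T$. Let $\xi_i=d(i,\mathcal A_T)$, and let $\mathcal E'$ be the set of edges with head outside $\mathcal A_T$. The vector $E^\top\xi$ vanishes off $\mathcal E'$ and has entries of modulus at most one. So every tether $f$ of a node $v\in T$ satisfies

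$$d(T,\mathcal A_T)\le\xi_v=f^\top E^\top\xi\le\sum_{k\in\mathcal E'}|f_k|.$$

This holds at both ends of a round, and each edge of $\mathcal E'$ carries zero flow at some point of the round. A round therefore costs at least $2d(T,\mathcal A_T)$, so $\tau\ge\Lambda$.

***Phase II (general upper bound).*** Fix a tour, let $J=\lceil\log_2D\rceil$, and fix a shift $\sigma\in\{0,\dots,2^J-1\}$. For $0\le j\le J$, the *blocks* of level $j$ are the nonempty intersections of $\{1,\dots,L-1\}$ with the intervals $[\sigma+a2^j,\sigma+(a+1)2^j)$, $a\in\mathbb Z$. There are at most $L2^{-j}+2$ of them.

For each block $I$, let $T_I=\{v_l:l\in I\}$ and choose an *anchor* $o_I\in\mathcal A_{T_I}$. At level zero take $o_{\{l\}}=v_l$. Choose a path $P_I$ inside $\mathcal A_{T_I}$ from the anchor of the enclosing block of the next level to $o_I$. At level $J$, let $P_I$ be a shortest directed path from $r$ to $o_I$.

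The sum of the unit flows along the paths $P_I$ with $I\ni l$ is a tether of $v_l$. Each path is added once and removed once. Hence

$$c(\omega)\le2D(L2^{-J}+2)+2\sum_{I\text{ of level}<J}|P_I|.\tag{14}$$

Now take $o_I$ to be a point of $\mathcal A_{T_I}$ nearest to $T_I$. For $I$ of level $j<J$, the two anchors to be joined are at distance at most

$$\Lambda2^j+2^{j+1}+\Lambda2^{j+1}=(3\Lambda+2)2^j.$$

All their ancestors lie in $\mathcal A_{T_I}$, so we can choose $|P_I|\le\Delta(3\Lambda+2)2^j$. Then (14) gives

$$c(\omega)\le[2+2\Delta(3\Lambda+2)J]L+C_{\mathcal G},$$

with $C_{\mathcal G}$ independent of the tour. Apply this to $\omega^\nu$, use Lemma 1, and let $\nu\to\infty$. The constant disappears, which proves part 1.

***Phase III (diamond graphs).*** We construct nodes $o_{a,b}$ for $a\le b$, with $o_{a,a}=v_a$, such that for $a<b$:

- $o_{a,b}\in\bar{\mathcal N}_{o_{a+1,b}}$, and $o_{a,b}=o_{a+1,b}$ if step $a+1$ is backward;
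- $o_{a,b}\in\bar{\mathcal N}_{o_{a,b-1}}$, and $o_{a,b}=o_{a,b-1}$ if step $b$ is forward.

Let $o_{a,a+1}$ be the tail of the edge used in step $a+1$. For $b\ge a+2$, induction shows that $o_{a,b-1}$ and $o_{a+1,b}$ both lie in $\bar{\mathcal N}_o$, where $o=o_{a+1,b-1}$. If step $a+1$ is backward, then $o_{a,b-1}=o$ and we take $o_{a,b}=o_{a+1,b}$. If step $b$ is forward, then $o_{a+1,b}=o$ and we take $o_{a,b}=o_{a,b-1}$. These choices agree when both apply. In the remaining case the diamond property supplies $o_{a,b}$.

The node $o_{a,b}$ is a common ancestor of $v_a,\dots,v_b$, and we use it as the anchor of the block $[a,b]$. A block that does not split at the next lower level keeps its anchor. Suppose it splits into $[a,e]$ and $[e+1,b]$. There is a directed path from $o_{a,b}$ to $o_{a,e}$ whose length is at most the number of backward steps among $e+1,\dots,b$. There is one to $o_{e+1,b}$ whose length is at most the number of forward steps among $a+1,\dots,e+1$. Being directed, these paths lie in the required ancestor sets.

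At a given level, a backward step $l$ is thus counted only if $l$ lies in the right half of its dyadic interval. A forward step $l$ is counted only if $l-1$ lies in the left half of its interval. For uniformly random $\sigma$, each event has probability $1/2$. So for some $\sigma$ the sum in (14) is at most $JL/2$. By Lemma 1,

$$\tau\le J+2D2^{-J}\le\log_2D+2,$$

where we used $x+2^{1-x}\le2$ on $[0,1]$.

***Phase IV (the grid).*** Sweep back and forth between $(0,D)$ and $(D,0)$, visiting all $D+1$ nodes with $a+b=D$ in $2D$ steps. For one sweep, let $M_k=\min\{1,\max_l|f_k^l|\}$. Edges off the axes carry zero flow at both ends of the sweep. Each of the $2D$ axis edges carries zero flow at one end. So the sweep costs at least $2\sum_kM_k-2D$.

For a node $v$ with coordinate sum $D$ and a power of two $\lambda\le D/2$, let $Q$ be the set of nodes $v-(\xi,\eta)$ with $0\le\xi,\eta<\lambda$. This set contains $v$ but not the root, and no edge of $\mathcal E_v$ leaves it. Hence the $M_k$ of the edges entering $Q$ sum to at least one.

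These edge sets are disjoint for distinct pairs $(v,\lambda)$. Indeed, a horizontal entering edge has head $(a,b)=v-(\lambda-1,\eta)$, so $D-a-b+1\in[\lambda,2\lambda)$. This determines $\lambda$, and then $a$ determines $v$. Vertical edges are symmetric.

Therefore $\sum_kM_k\ge(D+1)\lfloor\log_2D\rfloor$. Dividing the cost of a sweep by $2D$ proves part 3. ∎

**Remark 3.** The geometry in Phases III and IV is that of rectilinear Steiner arborescences on a diagonal [18]. Theorem 1 turns it into a statement about all admissible controllers.

### C. Local Design on Diamond Graphs

Let $g(\sigma)=\frac{10}{\pi}\arcsin(\sin\frac{\pi\sigma}{12})$. This triangular wave has slopes $\pm5/6$ and satisfies $g(12l+6)=5(-1)^l$. Define

$$F(a,b)=\frac{a+b}2+g\Big(\frac{b-a}2\Big).$$

The function $F$ is increasing in both arguments, $F(a,a)=a$, and $F(a+\xi,b+\xi)=F(a,b)+\xi$. Use (7) with $\gamma=\kappa/\rho$ and

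$$s_{i,1}=F\Big(\gamma\min_{j\in\mathcal N_i}y_{(j,i)},\ \gamma\max_{j\in\mathcal N_i}y_{(j,i)}\Big),\tag{15}$$

where $s_{i,1}=0$ if $\mathcal N_i=\emptyset$.

As its neighbors spread apart, an agent leans alternately toward the lowest and the highest of them. This idea comes from the alternating fast and slow conditions of gradient clock synchronization [11], [13], [19]. The next lemma shows that it works without layers or a time ordering.

**Lemma 3.** Let $\mathcal G$ have the diamond property, and let $K\ge1$ be an integer with $3^K\ge D$. For $z\in\mathbb R^N$, put

$$F_i=F\Big(\min_{j\in\mathcal N_i}(z_i-z_j),\ \max_{j\in\mathcal N_i}(z_i-z_j)\Big).$$

If $|F_i|<2$ whenever $\mathcal N_i\ne\emptyset$, then $|z_i-z_j|\le12K+9$ on every edge. The bound improves to $12/5$ if $\mathcal G$ is undirected or if every agent senses at most one other.

***Proof.*** Say that $(i,j)$ has *type* $(a,b)$ if some node $o$ has directed paths of length at most $a$ to $i$ and at most $b$ to $j$. We first show that

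$$(i,j)\text{ has type }(a,b)\text{ and }i'\in\mathcal N_i\quad\Longrightarrow\quad(i',j)\text{ has type }(a,b+1).\tag{16}$$

Write $i=i_0,i_1,\dots,i_a=o$ with $i_{l+1}\in\bar{\mathcal N}_{i_l}$. Starting from $i'_0=i'$, the diamond property gives $i'_{l+1}\in\bar{\mathcal N}_{i'_l}\cap\bar{\mathcal N}_{i_{l+1}}$. The node $i'_a$ proves (16). The symmetric statement holds for $j'\in\mathcal N_j$.

For $0\le l\le K$, let

$$\zeta_l=12l+6-3(-1)^l,\qquad \eta_l=12l+6+3(-1)^l,$$

$$B_l(a,b)=\zeta_la+\eta_lb+9(3^{K-l}-1),\qquad B=\min_lB_l.$$

Then $B(0,0)=0$, the function $B$ is strictly increasing in each argument, and

$$F(-\eta_l,\zeta_l)=2(-1)^l.\tag{17}$$

Call $l$ *active* at a point if $B_l=B$ there. We claim that at each $(a,b)\in\{0,\dots,D\}^2\setminus\{(0,0)\}$, either $a\ge1$ and an even index is active, or $b\ge1$ and an odd index is active.

This is clear off the axes. On an axis, let $x\in[1,D]$ be the nonzero coordinate, and suppose an index $l$ of the wrong parity is active. Along this axis $B_l$ has slope $12l+9$, while $B_{l-1}$ and $B_{l+1}$ have slopes $12l-9$ and $12l+15$.

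- If $0<l<K$, then $B_l=\frac14B_{l-1}+\frac34B_{l+1}$ on the axis.
- If $l=0$, then $B_1-B_0=6x-6\cdot3^K\le0$.
- If $l=K$, then $B_{K-1}-B_K=18-18x\le0$.

In each case an adjacent index is also active, which proves the claim.

Now maximize $z_i-z_j-B(a,b)$ over all pairs and all their types. Since $B$ is strictly increasing, the maximum is attained, and at a maximizer $a$ and $b$ are the directed distances from $o$. In particular $a,b\le D$. Suppose $(a,b)\ne(0,0)$.

*Case 1 ($a\ge1$ and an even $l$ is active):* For some $i'\in\mathcal N_i$, the pair $(i',j)$ has type $(a-1,b)$. Maximality gives

$$z_i-z_{i'}\ge B(a,b)-B(a-1,b)\ge\zeta_l.$$

For every $i'\in\mathcal N_i$, maximality and (16) give

$$z_i-z_{i'}\ge B(a,b)-B(a,b+1)\ge-\eta_l.$$

By (17), $F_i\ge2$, a contradiction.

*Case 2 ($b\ge1$ and an odd $l$ is active):* In the same way, $z_j-z_{j'}\le-\eta_l$ for some $j'\in\mathcal N_j$, and $z_j-z_{j'}\le\zeta_l$ for all $j'\in\mathcal N_j$. By (17), $F_j\le-2$, a contradiction.

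So the maximum is zero. For an edge $(j,i)$, the pairs $(i,j)$ and $(j,i)$ have types $(1,0)$ and $(0,1)$. Hence $|z_i-z_j|\le\max\{\zeta_K,\eta_K\}=12K+9$.

For an undirected graph, maximize $z_i-z_j-\frac{12}5d(i,j)$ instead. A maximizer with $i\ne j$ would give $F_i\ge F(-\frac{12}5,\frac{12}5)=2$, so the maximum is zero. Finally, if $\mathcal N_i=\{j\}$, then $F_i=z_i-z_j$. ∎

**Theorem 3.** Consider (4) and (5) under Assumption 1. Suppose $\mathcal G$ has the diamond property, all $\delta_k\le\delta$, and all performance functions equal $\rho$. Let $\kappa=12K+10$, where $K\ge1$ is an integer with $3^K\ge D$. If $\rho(\infty)>\kappa\delta$, then the controller (7), (15) achieves $\mathcal O_1$ and $\mathcal O_2$ from every initial state.

On undirected graphs, directed trees and directed cycles, the same holds with $\kappa=3$.

***Proof.*** Put $s_*=\gamma(\infty)\delta<1$ and $z=\gamma p$. The properties of $F$ give $|F_i-s_i|\le s_*$, so $|F_i|<2$ on $[0,t_{\max})$. Lemma 3 gives $\gamma|\tilde e_k|<\kappa$, which is (6) on this interval. In particular, $y$ is bounded on $[t_1,t_{\max})$.

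At almost every time, $\dot s_i$ is a convex combination of the derivatives of $\gamma y_k$ on a minimizing edge and on a maximizing edge. Both weights are at least $1/12$. For $k=(j,i)$,

$$\frac d{dt}(\gamma y_k)=\gamma(x_{i,2}-x_{j,2})+\gamma\dot w_k+\dot\gamma y_k,$$

and the last two terms are bounded. Thus (C1) holds, with coefficients of at least $\gamma(t_1)/12$ on both edges.

Suppose $s_i>s_*$ throughout $U$, and choose $i\in U$ with the smallest $p_i$. Its maximizing edge $k=(j,i)$ satisfies $\gamma y_k\ge s_i>\gamma\delta$. Hence $p_j<p_i$, so $j\notin U$. The negative case is symmetric, using the minimizing edge. Thus (C2) holds, and Lemma 2 completes the proof. ∎

**Remark 4.** With the smallest permitted $K$, we have $\kappa=12\log_3D+O(1)$. On $\mathcal T_D$, this is asymptotically within a factor $12/\log_23<8$ of the best admissible controller.

## V. ANALYTICAL EXAMPLES

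### A. Effect of the Topology

On a directed tree the tethers are unique, and $\tau=1$. On a strongly connected digraph, let the tether trace the walk and discard it at the last step. This gives $\tau\le2$.

Now join the root to one follower by two internally disjoint directed paths of length $N/2\ge2$. The two agents sensed by the follower give $\tau\ge\Delta\ge N/2-1$. So no admissible controller enforces a width independent of $N$. Adding a single edge from the follower to the root makes the graph strongly connected and lowers $\tau$ to at most $2$.

The grid lies between these extremes. For $D=1024$, Theorem 2 gives $9\le\tau(\mathcal T_D)\le12$.

### B. Additive Edge Coupling

**Proposition 1.** On the undirected path with $N=2\ell\ge4$ agents, consider

$$\dot p_i=-\sum_{j\in\mathcal N_i}\chi(t,y_{(j,i)})+\varepsilon_i(t),\qquad \varepsilon_i\in L^2(0,\infty),\tag{18}$$

where $\chi(t,\cdot)$ is odd on a symmetric interval and has slope at least $c_0>0$. Give the sensors of agents $1,\dots,\ell$ the bias $-\delta$, and the remaining sensors the bias $\delta$. Then no solution on $[0,\infty)$ satisfies $\max_k|\tilde e_k(t)|<(N-3)\delta/2$ for all large $t$.

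***Proof.*** Suppose one does, and let $Q=\min_{i\le\ell}\{p_i+\delta(i-1)^2/2\}$. For large $t$ the minimum is not attained at $\ell$, since that would force $p_{\ell-1}-p_\ell\ge(N-3)\delta/2$.

At a minimizer $1<i<\ell$, the two measurements sum to at most $\delta-2\delta=-\delta$. At the minimizer $i=1$, the single measurement is at most $-\delta/2$. By oddness and the slope bound,

$$\dot Q\ge c_0\delta/2-\max_i|\varepsilon_i|$$

for almost all large $t$. Hence $p_1\to\infty$. By symmetry $p_N\to-\infty$, which contradicts the bound on the edges. ∎

The undirected design of [1] has the form (18) under constant biases when $n\ge3$, all edges share one global bound, and each agent uses its own sensors. In the notation of [1], $\varepsilon=z_2$. It is square integrable because $\frac12\sum_{q\ge2}\|z_q\|^2+\frac12\tilde\theta^\top\Gamma^{-1}\tilde\theta$ has derivative $-\sum_{q\ge2}c_q\|z_q\|^2$. Also $\chi=\frac{c_1}2\partial_y(s^2)$, where

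$$s^2=\frac{\beta^2y^2(1+y^2)}{(\beta^2-(1-\beta^2)y^2)^2},\qquad 0<\beta\le1.$$

This is a power series in $y^2$ with nonnegative coefficients and leading term $y^2/\beta^2$, so $\chi$ has slope at least $c_1$. That design, which was developed for exact measurements, therefore needs a width of order $N\delta$ on the path. Theorem 3 enforces any width above $3\delta$ there.

## VI. CONCLUSION

Under bounded sensing errors, relative error performance on digraphs cannot in general be decoupled from the topology. For global bounds, the dependence is described exactly, apart from the boundary case, by the cost of keeping a walker tethered to the root through its ancestors. On diamond graphs the worst-case threshold is $(\log_2D+O(1))\delta$, and a memoryless local law attains this order. Open questions include the complexity of computing $\tau$, the exact threshold without communication, and bounds that are finite at the initial time.
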